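# From Atomic to General Attribution: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attribution explains a prediction by giving a score to each input coordinate. Taimeskhanov and Garreau showed that a linear and continuous attribution method which agrees with a signed measure on hyperrectangles must integrate every continuous model against this measure. Their proof uses multivariate Riemann–Stieltjes integration and the correspondence between measures and functions of bounded Hardy–Krause variation. We show that neither is needed. The theorem follows at full strength from one identity between finite sums and the classical density argument. This proof also covers measures with mass on the lower faces of the cube, where the original argument needs a correction.

## 1 Introduction

It is hard to say what the correct explanation of a complex model should be, and much easier to say it for a model which only tests whether its input lies in a box. Taimeskhanov and Garreau [11] build a theory of feature attribution on this observation. They prescribe *atomic* attributions for indicator functions of hyperrectangles, by means of signed measures. Their main theorem [11, Th. 3.2] states that, under two regularity properties, this choice determines the attribution of every continuous model.

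Both the hypothesis and the conclusion of this theorem concern measures. Its proof, however, turns each measure into a function of bounded variation, integrates with respect to this function, and converts the result back.

This note removes the round trip. The attribution of a step function is already an integral against the given measure, so it only remains to take a uniform limit. We make three **contributions**:

- We prove the theorem in a few lines, for all dimensions and all finite signed Borel measures, without using any result of [11] (Th. 3.1).
- We identify a boundary term which the original route omits (Prop. 2.1).
- We show that approximation by step functions, the one analytic step we keep, is also necessary for the conclusion (Prop. 3.1).

Appendix A contains the complete proofs. That of Th. 3.1 comes first and uses neither proposition.

### 1.1 Related work

**The existing proof.** The closest work is [11], which contains the only proof of the theorem that we know of. The statement, the grid approximation, and the use of linearity and continuity of the attribution all come from there. Our proof differs in how it identifies the limit.

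**Functionals determined by step functions.** Passing from step functions to their uniform limits is a textbook technique. It appears in Banach's proof of the Riesz theorem on an interval [2] and in the integration of regulated functions [3]. It also underlies the description of the dual of a space of bounded functions by Hildebrandt [7] and by Fichtenholz and Kantorovich [5]. Our proof is an instance of this technique, and we do not claim to have invented or shortened the technique itself. The simplification consists in seeing that it suffices on its own.

**Other characterizations of attributions.** Lundstrom and Razaviyayn [9] characterize Integrated Gradients by its values on monomials and a continuity condition. Fanale [4] represents linear continuous attributions through the Riesz theorem in a Hilbert space. The Riesz–Markov theorem, quoted in [11, Th. 3.1], provides *some* measure representing the attribution of continuous models, but does not identify it with the prescribed one. We use no representation theorem.

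## 2 Limitations of the existing proof

We first fix the setting, then describe what the original argument relies on.

### 2.1 Setting

Write $\mathcal X:=[0,1]^d$ and $[d]:=\{1,\dots,d\}$. The models form a vector space $\mathcal F$ of real functions on $\mathcal X$, and an *attribution method* is a map $\phi:\mathcal X\times\mathcal F\to\mathbb R^d$. The number $\phi(\mathbf x,f)_j$ is the score of feature $j$ for the model $f$ at the input $\mathbf x$. As is implicit in [11], $\mathcal F$ contains the indicator functions of hyperrectangles and the continuous models under consideration.

**Definition 2.1 (Linearity and functional supremum continuity [11]).** The method $\phi$ is `Linear` if $\phi(\mathbf x,\cdot)$ is a linear map for each $\mathbf x$. It is `FSC` if $\phi(\mathbf x,f_n)\to\phi(\mathbf x,f)$ for each $\mathbf x$ whenever $f_n,f\in\mathcal F$ and $\|f_n-f\|_\infty\to0$.

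**Definition 2.2 (Cells).** For $n\ge1$, let $\mathcal G_n$ be the partition of $\mathcal X$ into the $n^d$ products of intervals taken from

$$
\left[0,\tfrac1n\right],\ \left(\tfrac1n,\tfrac2n\right],\ \dots,\ \left(\tfrac{n-1}n,1\right].
$$

We call these hyperrectangles *cells*. The lower and upper corners of a cell $R$ are denoted by $\mathbf a_R$ and $\mathbf b_R$.

This is the grid of [11, Th. B.1].

Finally, let $\mu$ be a finite signed Borel measure with positive and negative parts $\mu^+$ and $\mu^-$. The Lebesgue–Stieltjes integral of a bounded Borel function $h$ is by definition $\int h\,\mathrm d\mu^+-\int h\,\mathrm d\mu^-$. Hence

$$
\left|\int_{\mathcal X}h\,\mathrm d\mu\right|\le\|h\|_\infty\,\|\mu\|,
\qquad\text{where }\|\mu\|:=\mu^+(\mathcal X)+\mu^-(\mathcal X)<\infty. \tag{1}
$$

### 2.2 The route through bounded variation

The proof in [11, App. D.4] approximates the model by step functions, and then calls on three further results:

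1. The distribution function $g(\mathbf y):=\mu([\mathbf 0,\mathbf y])$ of a finite signed measure has bounded Hardy–Krause variation. This is part of the correspondence of Aistleitner and Dick [1, Th. 3].
2. A continuous function has a multivariate Riemann–Stieltjes integral with respect to any function of bounded Vitali variation [8].
3. This Riemann–Stieltjes integral equals the integral against $\mu$.

The third step needs care. The Riemann–Stieltjes integral $\int f\,\mathrm dg$ is the limit of the sums $\sum_{R\in\mathcal G_n}f(\mathbf a_R)\,\Delta(g;R)$, with

$$
\Delta(g;R):=\sum_{v\subset[d]}(-1)^{|v|}g(\mathbf c_{R,v}).
$$

Here $\mathbf c_{R,v}$ is the corner of $R$ which agrees with $\mathbf a_R$ on the coordinates in $v$ and with $\mathbf b_R$ on the others.

**Proposition 2.1 (Missing boundary term).** *Let $\mu$ be a finite signed Borel measure on $\mathcal X$ with distribution function $g$. For every continuous $f:\mathcal X\to\mathbb R$,*

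$$
\int_{\mathcal X}f\,\mathrm dg=\int_{(0,1]^d}f\,\mathrm d\mu .
$$

Thus **the increments of $g$ miss all the mass on the faces $\{\mathbf y_i=0\}$.** Such mass does occur: for $d\ge2$, the measures which recover the coefficients of a linear model in [11, Sec. 4.2] are carried by these faces. The loss can be repaired by resetting $g$ to zero on the faces and giving up right-continuity, as [11, App. C.2] does for its linear examples. The direct proof needs no such adjustment.

## 3 A direct approach

From now on we work with the measure itself and never form its distribution function.

### 3.1 Warm-up: a one-dimensional example

Take $d=1$, fix the input $x$, and let $\phi$ be `Linear` and `FSC`. Suppose that its atomic attributions are given by $\mu:=\delta_0-\mathcal L$, where $\mathcal L$ is the Lebesgue measure.

**First step (Freeze the model on each cell).** Given a continuous model $f$, let $f_n$ be equal on each cell to the value of $f$ at the left endpoint. Then $f_n\to f$ uniformly.

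**Second step (Read the sum as an integral).** Linearity gives

$$
\phi(x,f_n)=f(0)-\frac1n\sum_{k=0}^{n-1}f\!\left(\frac kn\right)=f_n(0)-\int_0^1f_n(y)\,\mathrm dy .
$$

**Last step (Take the limit).** Both ends of this identity are continuous under uniform convergence, so $\phi(x,f)=f(0)-\int_0^1f(y)\,\mathrm dy$.

By comparison, the distribution function of $\mu$ is $g(y)=1-y$, and $\int f\,\mathrm dg$ lacks the term $f(0)$.

### 3.2 General case

The same three steps prove the full theorem.

**Theorem 3.1 (Atomic attributions determine the method [11, Th. 3.2]).** *For each $j\in[d]$ and $\mathbf x\in\mathcal X$, let $\mu_{j,\mathbf x}$ be a finite signed Borel measure on $\mathcal X$. Suppose that $\phi$ is `Linear` and `FSC`, and that*

$$
\phi(\mathbf x,\mathbf 1_R)_j=\mu_{j,\mathbf x}(R) \tag{2}
$$

*for all $j$, all $\mathbf x$ and all hyperrectangles $R\subset\mathcal X$. Then every continuous model $f$ satisfies*

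$$
\forall\,\mathbf x\in\mathcal X,\ \forall j\in[d],\qquad
\phi(\mathbf x,f)_j=\int_{\mathcal X}f\,\mathrm d\mu_{j,\mathbf x}. \tag{3}
$$

*It is enough to assume (2) for cells.*

Both proofs arrive at the finite sum $\sum_Rf(\mathbf a_R)\,\mu_{j,\mathbf x}(R)$. In [11] it is treated as an approximate integral of $f$, so one must show that it converges and then identify its limit. Here **it is the exact integral of an approximation of $f$**, and inequality (1) settles both questions at once. This inequality replaces all three results listed in Section 2.2.

**Remark 3.1 (Conventions).** The theorem also holds if "hyperrectangle" is read as "closed box." Indeed, write $\mathbf 1_{(a,b]}=\mathbf 1_{[0,b]}-\mathbf 1_{[0,a]}$ for each half-open side of a cell and expand the product. The indicator of the cell becomes a linear combination of indicators of closed boxes, so (2) passes from closed boxes to cells.

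**Remark 3.2 (Pointwise continuity).** A variant in [11, Rem. 3.2] assumes continuity of $\phi(\mathbf x,\cdot)$ along pointwise convergent sequences. This property implies `FSC`, so the variant is covered too.

### 3.3 The approximation step is necessary

One may ask whether uniform approximation could be weakened in turn. Let $\mathcal S$ be the linear span of the indicators of all products of intervals in $\mathcal X$.

**Proposition 3.1 (Models determined by atomic attributions).** *Let $\mathcal F$ be the space of bounded Borel functions on $\mathcal X$. Fix finite signed Borel measures $\mu_{j,\mathbf x}$ and a model $f\in\mathcal F$. The following are equivalent:*

*(i) Formula (3) holds at $f$ for every `Linear` and `FSC` method satisfying (2) on all products of intervals.*

*(ii) The model $f$ is a uniform limit of elements of $\mathcal S$.*

In particular, Th. 3.1 itself implies that continuous functions are uniform limits of step functions. The approximation property on which we rely is therefore no stronger than the theorem being proved.

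## 4 Application to piecewise affine models

The formula for ReLU networks in [11, Cor. 4.1] is derived there through bounded variation as well. With Th. 3.1 in hand, only the final computation of that derivation remains.

**Corollary 4.1 (Piecewise affine models [11]).** *Assume the hypotheses of Th. 3.1. Let $\mathcal P$ be a finite Borel partition of $\mathcal X$, and let $f$ be a continuous model with $f(\mathbf y)=\mathbf w_P^\top\mathbf y+\beta_P$ on each $P\in\mathcal P$. Writing $\mu:=\mu_{j,\mathbf x}$, we have*

$$
\phi(\mathbf x,f)_j=\sum_{P\in\mathcal P}\left(\mathbf w_P^\top\int_P\mathbf y\,\mathrm d\mu(\mathbf y)+\beta_P\,\mu(P)\right).
$$

*If $\mu$ is positive, this equals $\sum_{P:\,\mu(P)>0}\mu(P)\,(\mathbf w_P^\top\mathbf m_P+\beta_P)$, where $\mathbf m_P:=\mu(P)^{-1}\int_P\mathbf y\,\mathrm d\mu(\mathbf y)$.*

For a positive measure, each region thus contributes its mass times the value of its affine piece at its center of mass.

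## 5 Conclusion

The passage from atomic to general attribution needs only the uniform continuity of the model and the elementary bound (1). Increment operators, the two notions of variation and the Riemann–Stieltjes integral can all be dropped, and the boundary of the cube requires no separate treatment.

Prop. 3.1 also marks the limit of the framework. To explain bounded models which are not uniform limits of step functions, one needs more atoms or a stronger continuity property. Which of the two is more useful in practice is a question for future work.

## References

[1] C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arithmetica*, 2015.

[2] S. Banach. *Théorie des opérations linéaires*. Warsaw, 1932.

[3] J. Dieudonné. *Foundations of Modern Analysis*. Academic Press, 1960.

[4] R. Fanale. GRALIS: Fusing Coalition and Gradient Attribution with Closed-Form Conservation Error and Finite-Sample Guarantees. arXiv:2605.05480, 2026.

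[5] G. Fichtenholz and L. Kantorovich. Sur les opérations linéaires dans l'espace des fonctions bornées. *Studia Mathematica*, 1934.

[6] G. B. Folland. *Real Analysis: Modern Techniques and Their Applications*, 2nd edition. Wiley, 1999.

[7] T. H. Hildebrandt. On bounded linear functional operations. *Transactions of the American Mathematical Society*, 1934.

[8] T. H. Hildebrandt. *Introduction to the Theory of Integration*. Academic Press, 1963.

[9] D. Lundstrom and M. Razaviyayn. Four Axiomatic Characterizations of the Integrated Gradients Attribution Method. *Journal of Machine Learning Research*, 2025.

[10] W. Rudin. *Principles of Mathematical Analysis*, 3rd edition. McGraw-Hill, 1976.

[11] M. Taimeskhanov and D. Garreau. Feature Attribution from First Principles. arXiv:2505.24729, 2025.

## Appendix A: Proofs of main results

### A.1 Proof of Theorem 3.1

Fix $\mathbf x$ and $j$, write $\mu:=\mu_{j,\mathbf x}$, and set

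$$
f_n:=\sum_{R\in\mathcal G_n}f(\mathbf a_R)\,\mathbf 1_R\in\mathcal F .
$$

Each $\mathbf y\in\mathcal X$ lies in exactly one cell $R\in\mathcal G_n$, and $\|\mathbf y-\mathbf a_R\|_2\le\sqrt d/n$. A continuous function on a compact metric space is uniformly continuous [10, Th. 4.19], so $\|f_n-f\|_\infty\to0$.

By linearity and (2),

$$
\phi(\mathbf x,f_n)_j=\sum_{R\in\mathcal G_n}f(\mathbf a_R)\,\mu(R)=\int_{\mathcal X}f_n\,\mathrm d\mu .
$$

The left side tends to $\phi(\mathbf x,f)_j$ by `FSC`. The right side tends to $\int_{\mathcal X}f\,\mathrm d\mu$ by (1) applied to $f_n-f$. ∎

### A.2 Proof of Proposition 2.1

Let $R$ be a cell with corners $\mathbf a:=\mathbf a_R$ and $\mathbf b:=\mathbf b_R$. Since $R\cap(0,1]^d=\prod_i(\mathbf a_i,\mathbf b_i]$, we have for $\mathbf y\in\mathcal X$

$$
\mathbf 1_{R\cap(0,1]^d}(\mathbf y)
=\prod_{i=1}^d\left(\mathbf 1_{[0,\mathbf b_i]}(\mathbf y_i)-\mathbf 1_{[0,\mathbf a_i]}(\mathbf y_i)\right)
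=\sum_{v\subset[d]}(-1)^{|v|}\,\mathbf 1_{[\mathbf 0,\mathbf c_{R,v}]}(\mathbf y).
$$

Integrating against $\mu$ gives $\Delta(g;R)=\mu(R\cap(0,1]^d)$. With $f_n$ as in Appendix A.1, it follows that

$$
\sum_{R\in\mathcal G_n}f(\mathbf a_R)\,\Delta(g;R)=\int_{(0,1]^d}f_n\,\mathrm d\mu .
$$

Since $f_n\to f$ uniformly, (1) shows that the right side tends to $\int_{(0,1]^d}f\,\mathrm d\mu$. ∎

### A.3 Proof of Proposition 3.1

Assume (ii), and take $s_n\in\mathcal S$ converging uniformly to $f$. For any method as in (i), linearity and (2) give $\phi(\mathbf x,s_n)_j=\int s_n\,\mathrm d\mu_{j,\mathbf x}$. Passing to the limit with `FSC` and (1) yields (3).

Assume now that (ii) fails. We use the Hahn–Banach theorem in the following form [6, Th. 5.8]: given a closed subspace of a normed space and a point outside it, some continuous linear functional vanishes on the subspace but not at the point. Applied to the closure of $\mathcal S$ in $(\mathcal F,\|\cdot\|_\infty)$, it gives a continuous linear functional $\Lambda$ with $\Lambda|_{\mathcal S}=0$ and $\Lambda(f)\ne0$. Define

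$$
\phi(\mathbf x,h)_j:=\int_{\mathcal X}h\,\mathrm d\mu_{j,\mathbf x}+\Lambda(h),\qquad h\in\mathcal F .
$$

This method is `Linear`, and it is `FSC` by (1) and the continuity of $\Lambda$. It satisfies (2) because $\Lambda$ vanishes on $\mathcal S$, but it violates (3) at $f$. Hence (i) fails. ∎

### A.4 Proof of Corollary 4.1

By Th. 3.1,

$$
\phi(\mathbf x,f)_j=\sum_{P\in\mathcal P}\int_P(\mathbf w_P^\top\mathbf y+\beta_P)\,\mathrm d\mu(\mathbf y),
$$

and linearity of the integral gives the first formula. If $\mu$ is positive, the regions with $\mu(P)=0$ contribute nothing. On the others, $\int_P\mathbf y\,\mathrm d\mu(\mathbf y)=\mu(P)\,\mathbf m_P$, which gives the second formula. ∎
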